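# Systems of variational inequalities with variable parameters: hidden monotonicity and the cost of solving for all parameter values

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a cyclic system of monotone variational inequalities on a bounded closed convex subset of a Hilbert space. Its resolvent parameters are positive affine functions on a $k$-dimensional cube. We show that the fixed point residual is one component of a mapping that is jointly monotone in the unknown and the parameters. This characterizes, up to linear images, the possible dependence of the gap vector on the parameters. The gap vector has finite energy along every segment, although the solution sets can have as a factor any convex-valued correspondence with weakly compact graph.

We then give an explicit method that solves the system with residual $\varepsilon$ for all parameter values at once. It uses $O(\varepsilon^{-3/2})$ resolvent evaluations if $k=1$, $O(\varepsilon^{-2}\log^3(1/\varepsilon))$ if $k=2$, and $O(\varepsilon^{-k})$ if $k\ge3$. These dimension-free bounds are optimal among deterministic methods, up to the logarithmic factor when $k=2$. For nonexpansive mappings that are merely Lipschitzian in the parameters, the optimal deterministic order is $\varepsilon^{-k-1}$.

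**MSC:** 47J20; 47H05; 47H09; 49K40; 65Y20

**Keywords:** System of variational inequalities; Composition of resolvents; Gap vector; Parameter dependence; Iterative method; Oracle complexity

## 1 Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. The symbols $P_C$ and $N_C$ stand for its metric projection and normal cone, and $\operatorname{Fix}(T)$ is the fixed point set of $T$. A mapping $F:C\to H$ is monotone if

$$\langle Fx-Fy,x-y\rangle\ge0,\quad\forall x,y\in C,$$

and $\mu$-inverse-strongly monotone if the right-hand side can be replaced by $\mu\|Fx-Fy\|^2$. If $F$ is continuous and monotone, then for $\lambda>0$ and $x\in H$ exactly one $z\in C$ satisfies

$$\langle\lambda Fz+z-x,y-z\rangle\ge0,\quad\forall y\in C.$$

We write $z=F_\lambda x$ and call $F_\lambda$ the resolvent of $F$.

Ceng, Wang and Yao [1] studied a general system of two variational inequalities with inverse-strongly monotone mappings. Jung [2] formulated a counterpart for continuous monotone mappings. It is the case $m=2$ of the problem of finding $x^1,\dots,x^m=x^0$ in $C$ such that

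$$\langle\lambda_iF_ix^i+x^i-x^{i-1},y-x^i\rangle\ge0,\quad\forall y\in C,\ i=1,\dots,m. \tag{1.1}$$

Its solutions correspond to the fixed points $x^0$ of $F_{m,\lambda_m}\cdots F_{1,\lambda_1}$. The tuple $(x^{i-1}-x^i)_{i=1}^m$ is called the *gap vector*.

Wang, Guan, Ceng and Hu [3] let the parameters of Jung's system vary. They also added factors for generalized mixed equilibrium problems and for a continuous pseudocontraction. In the proof of [3, Theorem 3.1], the response of their implicit net to a change of parameters is bounded with a constant of order $1/\theta$, where $\theta$ is the regularization weight. Their convergence analysis identifies the solution sets that belong to different parameters. These sets do not coincide in general (Example 4.1), and this leaves two questions:

1. How can the solutions of (1.1) depend on the parameters?
2. How much work is needed to solve (1.1) for all parameter values?

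For fixed parameters, the gap vector of two resolvents is known to be unique [4]; see [5, 6] for the geometry of fixed point sets and cycles. Classical sensitivity results such as [7] require strong monotonicity. The relocation method of [8] uses mappings that carry one fixed point set onto another. In convex minimization, concavity of the optimal value yields approximate solution paths with $O(\varepsilon^{-1/2})$ pieces [9, 10]. System (1.1) has no objective function in general, and cycles of three or more projections already admit no variational characterization [11].

For a single parameter value, Halpern's iteration reaches residual $\varepsilon$ in $O(1/\varepsilon)$ steps [12], which is optimal for nonexpansive mappings [13]. Running it on an $\varepsilon$-grid in a $k$-dimensional parameter set costs $O(\varepsilon^{-k-1})$ evaluations.

In this paper, $C$ is bounded and the parameters stay in compact positive ranges. We find a monotone mapping on the parameter set that takes the place of the missing value function. It answers the first question (Theorems 3.1 and 3.2). It also leads to the following worst-case numbers of evaluations for deterministic methods, with no restriction on the dimension of $H$ (Theorems 3.3 and 3.4).

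| Parameters | System (1.1), upper bound | System (1.1), lower bound | General Lipschitzian family, exact order |
|---|---|---|---|
| $k=1$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-2}$ |
| $k=2$ | $\varepsilon^{-2}\log^3(1/\varepsilon)$ | $\varepsilon^{-2}$ | $\varepsilon^{-3}$ |
| $k\ge3$ | $\varepsilon^{-k}$ | $\varepsilon^{-k}$ | $\varepsilon^{-k-1}$ |

Thus Jung's two-parameter system needs only polylogarithmically many evaluations per grid point on average. With three or more parameters, a bounded number suffices. No strong monotonicity, error bound or Lipschitz continuity of the $F_i$ is assumed. The upper bounds also cover the full composite mapping of [3].

## 2 Preliminaries and lemmas

We use standard monotone operator theory [14, 15]. In particular, a monotone operator has a maximal monotone extension whose range lies in the closed convex hull of the original range. Also, a nonexpansive self-mapping of a bounded closed convex set has a nonempty closed convex set of fixed points. The Euclidean norm of a parameter is denoted by $|\cdot|$.

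The first lemma is the source of the hidden monotonicity.

**Lemma 2.1** *Let $A$ be maximal monotone, let $Y\subset H$, and let $B:Y\to H$ be $\mu$-inverse-strongly monotone. For $\lambda\in[a,b]\subset(0,2\mu)$ put $S_\lambda=(I+\lambda A)^{-1}(I-\lambda B)$. Suppose that $\|x\|$, $\|Bx\|$ and $\|S_\lambda x\|$ are at most $R$ for all $x\in Y$ and $\lambda\in[a,b]$.*

*There are $c,K>0$, depending only on $a,b,\mu,R$, and a function $\phi:[a,b]\times Y\to[-K,K]$ such that $z=S_\lambda x$ and $z'=S_{\lambda'}x'$ always satisfy*

$$\|z-z'\|^2+c\|(x-z)-(x'-z')\|^2\le\|x-x'\|^2+(\lambda-\lambda')\bigl(\phi(\lambda,x)-\phi(\lambda',x')\bigr). \tag{2.1}$$

*Moreover, $\|S_\lambda x-S_{\lambda'}x\|\le K|\lambda-\lambda'|$.*

*Proof* Put $w=Bx$ and $v=(x-z)/\lambda-w\in Az$, and define $w',v'$ likewise. These vectors are uniformly bounded. For any quantity $f$, write $\Delta f=f-f'$ and $\bar f=(f+f')/2$. Let $\delta=\Delta\lambda$. Since $x-\lambda w=z+\lambda v$,

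$$\|\Delta x\|^2-\|\Delta z\|^2=2\langle\Delta(\lambda w),\Delta x\rangle+2\langle\Delta(\lambda v),\Delta z\rangle-\|\Delta(\lambda w)\|^2+\|\Delta(\lambda v)\|^2.$$

We have $\Delta(\lambda w)=\bar\lambda\Delta w+\delta\bar w$ and $\langle\bar w,\Delta x\rangle=\Delta\langle w,x\rangle-\langle\Delta w,\bar x\rangle$, and similarly for $v$ and $z$. Hence

$$\begin{aligned}
\langle\Delta(\lambda w),\Delta x\rangle&\ge\bar\lambda\mu\|\Delta w\|^2+\delta\,\Delta\langle w,x\rangle-\delta\langle\Delta w,\bar x\rangle,\\
\langle\Delta(\lambda v),\Delta z\rangle&\ge\delta\,\Delta\langle v,z\rangle-\delta\langle\Delta v,\bar z\rangle.
\end{aligned}$$

Set $s^2=\|\Delta v\|^2+\|\Delta w\|^2$ and $\chi=\langle w,x\rangle+\langle v,z\rangle$. By Young's inequality,

$$\begin{aligned}
\|\Delta x\|^2-\|\Delta z\|^2-2\delta\Delta\chi
&\ge\bar\lambda(2\mu-\bar\lambda)\|\Delta w\|^2+\bar\lambda^2\|\Delta v\|^2-K_1|\delta|(s+|\delta|)\\
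&\ge c_1s^2-K_2\delta^2
\end{aligned}$$

with $c_1>0$. Since $x-z=\lambda(v+w)$, the quantity $\|\Delta(x-z)\|^2$ is at most a constant times $s^2+\delta^2$. The last line is therefore at least $c\|\Delta(x-z)\|^2-K_3\delta^2$. This proves (2.1) with $\phi=K_3\lambda-2\chi$.

Finally, $z=(I+\lambda'A)^{-1}(z+\lambda'v)$, so

$$\|z-S_{\lambda'}x\|\le\|z+\lambda'v-x+\lambda'w\|=|\delta|\,\|v+w\|.\qquad\square$$

Next we need an inner iteration whose cost is controlled by an inner product. Let $X\subset H$ be bounded, closed and convex, let $S:X\to X$ be nonexpansive, and let $a\in X$ and $\eta>0$. Put $y_0=a$. For $j\ge1$, let $\sigma_j=2^{1-j}$ and obtain $y_j$ from $y_{j-1}$ by applying the contraction

$$x\mapsto\frac{Sx+\sigma_ja}{1+\sigma_j} \tag{2.2}$$

exactly $5/\sigma_j$ times. Stop at the first $j\ge0$ with $\|y_j-Sy_j\|\le\eta$, and denote this $y_j$ by $\mathcal B(S,a,\eta)$.

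**Lemma 2.2** *The procedure stops. If it evaluates $S$ a total of $N$ times and returns $y$, then*

$$\langle y-Sy,a-y\rangle\ge\frac{(N-1)\eta^2}{180}. \tag{2.3}$$

*Proof* Let $G=I-S$, which is monotone and $2$-Lipschitzian. The fixed point $z_j$ of (2.2) satisfies $Gz_j=\sigma_j(a-z_j)$. Put $d_j=\|z_j-a\|$ and $t_j=\sigma_jd_j$. Monotonicity at $z_j,z_{j+1}$ and the Cauchy–Schwarz inequality give $(t_j-t_{j+1})(d_j-d_{j+1})\le0$. Hence $d_j\le d_{j+1}$, that is, $t_j\le2t_{j+1}$. Also $\|Ga\|\le\|Gz_1\|+2d_1=3t_1$.

Put $e_j=\|Gy_j+\sigma_j(y_j-a)\|$ and $s_j=\sigma_j\|y_j-a\|$. Strong monotonicity of $G+\sigma_jI$ gives

$$|s_j-t_j|\le\sigma_j\|y_j-z_j\|\le e_j.$$

Each application of (2.2) divides $\|Gx+\sigma_j(x-a)\|$ by at least $1+\sigma_j$, and $(1+\sigma_j)^{5/\sigma_j}\ge32$. Thus

$$e_1\le\frac{3t_1}{32},\qquad e_{j+1}\le\frac{e_j+s_j/2}{32}.$$

By induction, $e_j\le t_j/8$. Consequently,

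$$\|Gy_j\|\le s_j+e_j\le\frac54t_j,\qquad\langle Gy_j,a-y_j\rangle\ge\frac{(s_j-e_j)s_j}{\sigma_j}\ge\frac{t_j^2}{2\sigma_j}.$$

Since $t_j\le\sigma_j\operatorname{diam}X\to0$, the procedure stops. If it stops at $j=0$, then $N=1$ and (2.3) is trivial. If it stops at $j\ge1$, then $\eta<\|Gy_{j-1}\|\le3t_j$ and $N-1=\sum_{i\le j}5/\sigma_i\le10/\sigma_j$. These estimates give (2.3). □

We shall predict solutions by harmonic interpolation on a network; see [16] for background. A *network* consists of an enumerated set $V=\{p_1,\dots,p_n\}$, an additional ground vertex $p_0$, and symmetric conductances $\kappa(p,q)\ge0$ that make $V\cup\{p_0\}$ connected. For real or $H$-valued functions, put

$$\mathcal E(f,f')=\sum_{\{p,q\}}\kappa(p,q)\langle f(p)-f(q),f'(p)-f'(q)\rangle.$$

The associated random walk moves from $p$ to $q$ with probability proportional to $\kappa(p,q)$. For $1\le j\le n$, let $\omega_j(p)$ be the probability that the walk from $p$ first meets $\{p_0,\dots,p_j\}$ at $p_j$, time zero included. Thus $\omega_j$ vanishes at $p_0,\dots,p_{j-1}$, equals $1$ at $p_j$, and is harmonic at all later vertices. Put $\kappa_j=\mathcal E(\omega_j,\omega_j)$.

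**Lemma 2.3**

(i) *For $1\le i<j$ we have $\mathcal E(\omega_i,\omega_j)=0$. For $0\le i<j$ we have $\kappa_j\ge\kappa(p_i,p_j)$.*

(ii) *Suppose that from each vertex of a block $\{p_s,\dots,p_t\}$ the walk reaches $\{p_0,\dots,p_{s-1}\}$ before any other vertex of the block with probability at least $\alpha>0$. Then $\sum_{j=s}^t\omega_j\le1/\alpha$.*

(iii) *For any given conductances, $V$ can be enumerated so that $\sum_{j=1}^n\omega_j\le2\log_2(n+1)$.*

*Proof* (i) The function $\omega_i$ is harmonic on the support of $\omega_j$, so summation by parts gives orthogonality. The edge $\{p_i,p_j\}$ alone contributes $\kappa(p_i,p_j)$ to $\kappa_j$.

(ii) The sum is at most the expected number of distinct vertices of the block visited before $\{p_0,\dots,p_{s-1}\}$ is reached. By the strong Markov property, this expectation is at most $\sum_{i\ge0}(1-\alpha)^i$.

(iii) Fix a path of the walk from $p$ to $p_0$, and list its distinct vertices in $V$ in order of first visit. Let $Z$ count those whose label is smaller than all preceding labels. The mean of $Z$ over paths is $\sum_j\omega_j(p)$.

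Now choose the enumeration uniformly at random. For a fixed path, the events counted by $Z$ are independent and have probabilities $1,\frac12,\frac13,\dots$. So the mean of $2^Z$ is at most $\prod_{i\le n}(1+1/i)=n+1$. By Jensen's inequality, the mean of $\sum_{p\in V}2^{\sum_j\omega_j(p)}$ is at most $n(n+1)$. Some enumeration satisfies this bound. □

The last lemma serves for the lower bounds. Let $\mathcal H$ be the real Hilbert space of power series $f(z)=\sum_{i\ge0}f_iz^i$ with $f_i\in\ell^2$ and $\|f\|^2=\sum\|f_i\|^2<\infty$. Let $U$ be multiplication by $z$, so that $U^*U=I$. Let $(e_j)$ be the standard basis of $\ell^2$. For $0<\tau\le1/4$, put $\rho=1-\tau$ and

$$\Lambda=I-\rho U,\qquad\varphi_j=\frac{\sqrt{1-\rho^2}}{1-\rho z}\,e_j,\qquad w_j=\tau\Lambda^{-1}\varphi_j. \tag{2.4}$$

The $\varphi_j$ are orthonormal, $\langle\Lambda f,f\rangle\ge\tau\|f\|^2$, and $\|w_j\|\le1$.

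**Lemma 2.4** *Let $W_0=\operatorname{span}\{\varphi_1,\dots,\varphi_d\}$ and $W_s=W_{s-1}+\mathbf Rf_s$. Suppose that each $f_s$ is a constant $e_l$, or $Uy$, or $(I-\alpha U)^{-1}y$, where $y\in W_{s-1}$ and $0\le\alpha\le2/3$. Then*

$$\sum_{j=1}^d\operatorname{dist}(w_j,W_s)^2\ge\frac d6-5\tau s.$$

*Proof* Write $w_j=\psi e_j$, where $\psi=\tau\sqrt{1-\rho^2}\,(1-\rho z)^{-2}$. Summing the series gives

$$\|w_j\|^2=\frac{1+\rho^2}{(1+\rho)^2},\qquad\langle w_j,\varphi_j\rangle=\frac1{1+\rho},\qquad\Bigl(\int_0^{2\pi}|\psi(e^{it})|\frac{dt}{2\pi}\Bigr)^2=\frac{\tau}{1+\rho}.$$

Hence $\operatorname{dist}(w_j,W_0)^2=\rho^2/(1+\rho)^2\ge1/6$.

Since $U^*\varphi_j=\rho\varphi_j$, the space $W_0$ is $U^*$-invariant. If $W_{s-1}$ is invariant, then $U^*f_s\in\alpha f_s+W_{s-1}$, with $\alpha=0$ in the first two cases. So every $W_s$ is invariant.

Let $u\in W_s$ be a unit vector orthogonal to $W_{s-1}$, if there is one. Then $U^{*l}u\in\alpha^lu+W_{s-1}$, whence $\langle u,U^lu\rangle=\alpha^l$ for all $l\ge0$. It follows that $\|u(e^{it})\|^2$ is the Poisson kernel with parameter $\alpha$, and this is at most $(1+\alpha)/(1-\alpha)\le5$. Therefore

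$$\sum_{j=1}^d\langle u,w_j\rangle^2\le\Bigl\|\int_0^{2\pi}u(e^{it})\overline{\psi(e^{it})}\,\frac{dt}{2\pi}\Bigr\|^2\le5\tau.$$

Thus each step lowers the sum of squared distances by at most $5\tau$. □

## 3 Main results

The following assumptions and notation are in force in this section.

- $C$ is bounded. After a translation, $0\in C$ and $\|x\|\le D$ on $C$. The closed ball of radius $D+1$ about $0$ is denoted by $X$.
- $A_1,\dots,A_m$ are maximal monotone operators with domains in $C$.
- $B_i:C\to H$ is $\mu_i$-inverse-strongly monotone for $i\ge2$, and $B_1=0$ on $H$. When $B_i=0$, the constant $\mu_i$ may be taken as large as desired.
- $Q=[0,1]^k$, and each $\lambda_i:Q\to(0,2\mu_i)$ is affine. Parameters may therefore be free, shared or frozen.
- For $p\in Q$ and $x^0=x\in H$, we put

$$x^i=(I+\lambda_i(p)A_i)^{-1}(I-\lambda_i(p)B_i)x^{i-1},\qquad T_px=x^m, \tag{3.1}$$

and write $G_p=I-T_p$ and $\Gamma(p,x)=(x^{i-1}-x^i)_{i=1}^m\in H^m$.

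System (1.1) is the case $A_i=F_i+N_C$, $B_i=0$. The other factors in [3] also have the form (3.1). For a continuous pseudocontraction $T$, take $A_i=I-T+N_C$. For a mixed equilibrium problem with data $\Theta,\varphi$ as in [3], take

$$A_ix=\{v:\Theta(x,y)+\varphi(y)-\varphi(x)\ge\langle v,y-x\rangle,\ \forall y\in C\},\quad x\in C.$$

This operator is monotone. It is maximal because its resolvent is everywhere defined [3, Proposition 2.1].

**Proposition 3.1** *There are $c,K>0$, depending only on $k,m,D$ and on $\lambda_i,\mu_i,\|B_i0\|$, and a mapping $M:Q\times X\to\mathbf R^k$ with the following properties for $p,q\in Q$ and $x,y\in X$:*

(P1) *$T_p:X\to C$ is nonexpansive;*

(P2) $\|T_px-T_qx\|\le K|p-q|$;

(P3) *$|M|\le K$, and*

$$\langle G_px-G_qy,x-y\rangle+\langle M(p,x)-M(q,y),p-q\rangle\ge0. \tag{3.2}$$

*In fact, the left-hand side of (3.2) is at least $c\|\Gamma(p,x)-\Gamma(q,y)\|^2$.*

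*Proof* Apply Lemma 2.1 to each factor, with $Y=X$ for the first and $Y=C$ for the others. This gives (P1) and (P2). Put

$$M(p,x)=\frac12\sum_{i=1}^m\phi_i(\lambda_i(p),x^{i-1})\nabla\lambda_i.$$

Adding the inequalities (2.1) and renaming the constant, we obtain

$$\|T_px-T_qy\|^2+2c\|\Gamma(p,x)-\Gamma(q,y)\|^2\le\|x-y\|^2+2\langle M(p,x)-M(q,y),p-q\rangle.$$

It remains to note that $\|x-y\|^2-\|T_px-T_qy\|^2\le2\langle G_px-G_qy,x-y\rangle$. □

We first consider the implicit scheme

$$x_\theta(p)=\frac1{1+\theta}\,T_px_\theta(p),\qquad\theta\ge0,\ p\in Q. \tag{3.3}$$

For $\theta>0$ it has a unique solution in $C$. By Browder's theorem [17], this solution converges strongly to the least-norm point of $\operatorname{Fix}(T_p)$ as $\theta\to0$. For $\theta=0$, let $x_0(p)$ be any fixed point. Put $g_\theta(p)=\Gamma(p,x_\theta(p))$.

**Theorem 3.1** *With $c$ and $K$ as in Proposition 3.1, the following hold.*

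(i) *The gap vector $g=g_0$ does not depend on the choice of $x_0(p)$, and $c\|g_\theta(p)-g(p)\|^2\le\theta D^2/4$ on $Q$.*

(ii) *For every $\theta\ge0$, the mapping $M_\theta(p)=M(p,x_\theta(p))$ is monotone and bounded by $K$, and*

$$\theta\|x_\theta(p)-x_\theta(q)\|^2+c\|g_\theta(p)-g_\theta(q)\|^2\le\langle M_\theta(p)-M_\theta(q),p-q\rangle. \tag{3.4}$$

(iii) *Along every segment $p_s=p+s(q-p)$ in $Q$, the curve $g_\theta(p_s)$ belongs to $W^{1,2}(0,1;H^m)$, and*

$$c\int_0^1\Bigl\|\frac d{ds}g_\theta(p_s)\Bigr\|^2ds\le2K|p-q|.$$

*For $\theta>0$, the curve $x_\theta(p_s)$ has length at most $(2K|p-q|/\theta)^{1/2}$.*

(iv) *The gap vector is $\frac12$-Hölder continuous on $Q$ and Fréchet differentiable almost everywhere.*

*Proof* We have $G_px_\theta(p)=-\theta x_\theta(p)$. Proposition 3.1 with $p=q$ gives uniqueness of the gap vector, and also

$$c\|g_\theta(p)-g(p)\|^2\le\theta\langle x_\theta(p),x_0(p)-x_\theta(p)\rangle\le\theta D^2/4.$$

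Applied to $x_\theta(p)$ and $x_\theta(q)$, it gives (3.4).

For (iii), take any partition of $[0,1]$. Apply (3.4) on each subinterval, divide by its length $\Delta s$, and add. The right-hand sides telescope:

$$\sum\frac{\theta\|\Delta x_\theta\|^2+c\|\Delta g_\theta\|^2}{\Delta s}\le\langle M_\theta(q)-M_\theta(p),q-p\rangle\le2K|p-q|.$$

The length bound follows by the Cauchy–Schwarz inequality. By (3.4), $g_\theta$ is $\frac12$-Hölder continuous. Its piecewise affine interpolants along the segment therefore converge uniformly, and the last display bounds them in $W^{1,2}$. Weak lower semicontinuity gives the energy bound.

For (iv), extend $M_0$ to a maximal monotone operator on $\mathbf R^k$. Such an operator is single-valued and differentiable at almost every interior point of its domain [18]. At each such point $p$ in the interior of $Q$, (3.4) gives $\|g(q)-g(p)\|=O(|q-p|)$. By Stepanov's theorem [19], a Hilbert-valued mapping on $\mathbf R^k$ is differentiable at almost every point with this property. □

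The next theorem shows that (3.4) is the only general restriction on components of the gap vector. It also shows that the solution sets have no comparable regularity.

**Theorem 3.2** *Let $E,E'$ be real Hilbert spaces. Suppose that $\gamma:Q\to E$ satisfies*

$$\|\gamma(p)-\gamma(q)\|^2\le\langle\Phi(p)-\Phi(q),p-q\rangle,\quad\forall p,q\in Q, \tag{3.5}$$

*for some bounded $\Phi:Q\to\mathbf R^k$. Let $\mathcal K(p)\subset E'$, $p\in Q$, be nonempty convex sets whose graph is weakly compact in $\mathbf R^k\times E'$.*

*Then there is a system (1.1) on a ball of $H=\mathbf R^k\times E\times E'$, with $m=k+1$, monotone nonexpansive $F_i$, and parameters $\lambda_i=1+p_i$ for $i\le k$ and $\lambda_{k+1}=1$, such that for every $p\in Q$:*

(i) *the $E$-component of the first entry of $g(p)$ is $\gamma(p)$;*

(ii) *$\operatorname{Fix}(T_p)=Y(p)\times\mathcal K(p)$ for some nonempty $Y(p)\subset\mathbf R^k\times E$.*

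*Proof* Write $\ell=\ell(p)=(1+p_1,\dots,1+p_k)$ and $\tilde\gamma(p)=(2+1/\ell_1)\gamma(p)$. By (3.5), $\gamma$ is bounded. Hence, for some $L>0$,

$$\langle\gamma(p)-\gamma(q),\tilde\gamma(p)-\tilde\gamma(q)\rangle\le L\bigl(\|\gamma(p)-\gamma(q)\|^2+|p-q|^2\bigr).$$

Together with (3.5), this shows that

$$(\ell(p),-\gamma(p))\mapsto\bigl(L(\Phi(p)+p),\tilde\gamma(p)\bigr)$$

is monotone in $\mathbf R^k\times E$. Extend it to a maximal monotone operator $S_1$ with bounded range.

On $\mathbf R^k\times E'$, define the Lipschitzian convex function

$$f(s,y)=\max\Bigl\{\langle s,\ell(q)\rangle-\tfrac12|\ell(q)|^2+\langle y,w\rangle:q\in Q,\ w\in\mathcal K(q)\Bigr\}.$$

The index set is weakly compact, and the expression is weakly continuous in the index. So $\partial f$ is the closed convex hull of the active gradients [20]. At $(\ell(p),0)$ the active indices are those with $q=p$. Thus $\partial f(\ell(p),0)=\{\ell(p)\}\times\mathcal K(p)$.

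Since $f$ is continuous, the sum theorem shows that

$$S(s,v,y)=\{(a+a',b,w):(a,b)\in S_1(s,v),\ (a',w)\in\partial f(s,y)\}$$

is maximal monotone on $H$. With $e_i$ the standard basis of $\mathbf R^k$, put

$$F_1(t,v,w)=(-e_1,v,0),\qquad F_i\equiv(-e_i,0,0)\quad(2\le i\le k),\qquad F_{k+1}=(I+S)^{-1}.$$

These mappings are monotone and nonexpansive.

Consider first the system with $C$ replaced by $H$. From $x^0=(t,v,w)$, the first $k$ resolvents lead to $(t+\ell,v/(1+\ell_1),w)$. So $x^0$ is a fixed point exactly when

$$F_{k+1}(t,v,w)=\Bigl(\ell,-\frac{\ell_1v}{1+\ell_1},0\Bigr).$$

For $v=(1+1/\ell_1)\gamma(p)$, this condition says that

$$w\in\mathcal K(p),\qquad(t-2\ell,\tilde\gamma(p))\in S_1(\ell,-\gamma(p)).$$

By construction, the admissible $t$ form a nonempty set, bounded uniformly in $p$. Adding the firm nonexpansiveness inequalities around the cycle shows that the gap vector is unique here too. The $E$-component of its first entry is $\ell_1v/(1+\ell_1)$, so no other $v$ occurs. This proves (i) and (ii) for the unconstrained system.

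Let $C$ be a ball about $0$ whose radius exceeds by at least $1$ the norms of all points of all these cycles. Unconstrained solutions then solve the constrained system. Suppose that the constrained system has an additional fixed point. By convexity, it has one at distance less than $1$ from the closed set of unconstrained fixed points. As the gap vector is unique, the cycle of that point lies in the interior of $C$. It therefore solves the unconstrained system, a contradiction. □

**Corollary 3.1** *A mapping $\gamma:Q\to E$ is a bounded linear image of the gap vector of some family (3.1) if and only if (3.5) holds for a bounded $\Phi$. For $k=1$, this is equivalent to $\gamma\in W^{1,2}(0,1;E)$, and two variational inequalities suffice.*

*Proof* Combine Theorems 3.1 and 3.2. If $k=1$ and $\gamma\in W^{1,2}$, take $\Phi(p)=\int_0^p\|\gamma'\|^2$. □

We turn to the second question. An *$\varepsilon$-solution map* is a mapping $\hat x:Q\to H$ such that

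$$\|\hat x(p)-T_p\hat x(p)\|\le\varepsilon,\quad\forall p\in Q.$$

It must be fully determined by the evaluations made. Only evaluations are counted, so vector arithmetic and storage are free.

The explicit scheme is as follows. Let $V_l=Q\cap2^{-l}\mathbf Z^k$ and $h=2^{-J}$. Choose a network on $V_J=\{p_1,\dots,p_n\}$, where subscripts now label vertices, and tolerances $\eta_j>0$ with

$$\sum_{j=1}^n\eta_j\omega_j(p)\le h,\quad\forall p\in V_J. \tag{3.6}$$

For $j=1,\dots,n$, compute

$$\begin{cases}
a_j=\sum_{i<j}\omega_i(p_j)\xi_i,\qquad b_j=\sum_{i<j}\omega_i(p_j)\zeta_i,\\[2pt]
x_j=\mathcal B(T_{p_j}+b_j,\,a_j,\,\eta_j),\\[2pt]
\xi_j=x_j-a_j,\qquad\zeta_j=G_{p_j}x_j-b_j.
\end{cases} \tag{3.7}$$

Finally, put $\hat x(p)=T_{p_j}x_j$, where $p_j$ is a grid point nearest to $p$. The scheme predicts both the solution and its residual by harmonic interpolation, and corrects only the deviation from that prediction. It never evaluates $M$. Set

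$$\Psi_1(\varepsilon)=\varepsilon^{-3/2},\qquad\Psi_2(\varepsilon)=\varepsilon^{-2}\log^3(1/\varepsilon),\qquad\Psi_k(\varepsilon)=\varepsilon^{-k}\quad(k\ge3).$$

**Theorem 3.3** *Let $(T_p)_{p\in Q}$ be any family satisfying* (P1)–(P3), *for instance (3.1), and let $0<\varepsilon<1/2$. The grid, network and tolerances can be chosen, depending only on $k,K,\varepsilon$, so that (3.7) produces an $\varepsilon$-solution map $\hat x:Q\to C$ with $O(\Psi_k(\varepsilon))$ evaluations of the family. The implied constant depends only on $k,K,D$.*

*Proof* Let $J$ be the least positive even integer with $(1+K\sqrt k)h\le\varepsilon$. Steps 1 and 2 apply to any network satisfying (3.6). Steps 3–5 choose the network. In those steps, $c_*>0$ is a small constant depending only on $k$.

*Step 1. The scheme is well defined and accurate.* Suppose that $x_i\in X$ and $\|\zeta_i\|\le\eta_i$ for $i<j$. The function $\sum_{i<j}\omega_i\xi_i$ takes the values $0,x_1,\dots,x_{j-1}$ at $p_0,\dots,p_{j-1}$ and is harmonic elsewhere. So $a_j$ is a convex combination of these values and lies in $X$. By (3.6), $\|b_j\|\le h\le1$, so $T_{p_j}+b_j$ maps $X$ into itself. Lemma 2.2 now gives $x_j\in X$ and $\|\zeta_j\|\le\eta_j$.

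Put $x=\sum_j\omega_j\xi_j$ and $r=\sum_j\omega_j\zeta_j$. Both functions vanish at the ground, and

$$x(p_j)=x_j,\qquad r(p_j)=G_{p_j}x_j,\qquad\|r(p_j)\|\le h. \tag{3.8}$$

By (P1), $\|G_{p_j}T_{p_j}x_j\|\le h$. Then (P2) gives $\|G_p\hat x(p)\|\le h+K\sqrt k\,h\le\varepsilon$.

*Step 2. The work is bounded by an energy.* Let $N_j$ be the number of evaluations at $p_j$. Lemmas 2.2 and 2.3(i) yield

$$\frac1{180}\sum_j\kappa_j\eta_j^2(N_j-1)\le-\sum_j\kappa_j\langle\zeta_j,\xi_j\rangle=-\mathcal E(r,x). \tag{3.9}$$

Let $\mathcal E_l$ be the form with unit conductances between nearest neighbors of $V_l$. If $q=p+2^{-l}e_i$, then (3.2) gives

$$-\langle r(q)-r(p),x(q)-x(p)\rangle\le2^{-l}\langle M(q,x(q))-M(p,x(p)),e_i\rangle.$$

Along each grid line, the right-hand sides telescope to at most $2K2^{-l}$. There are $k(2^l+1)^{k-1}$ grid lines. Hence

$$-\mathcal E_l(r,x)\le k2^kK\,2^{l(k-2)},\quad0\le l\le J. \tag{3.10}$$

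By (3.8), an edge of conductance $\kappa$ to the ground adds at most $\kappa h(D+1)$ to $-\mathcal E(r,x)$.

Below, the *level* of a vertex is the least $l$ for which it belongs to $V_l$.

*Step 3. The case $k=1$.* Put $J_0=J/2$. Give the nearest-neighbor edges of $V_J$ conductance $2^J$. Join each point of $V_{J_0}$ to the ground with conductance $2^{J_0}$. By Step 2, $-\mathcal E(r,x)\le O(1)$. Enumerate $V_{J_0}$ first, and then the remaining vertices by increasing level.

The path between consecutive points of $V_{J_0}$ has effective conductance $2^{J_0}$. From such a point, the walk therefore reaches the ground before another point of $V_{J_0}$ with probability at least $1/3$. By Lemma 2.3, the functions $\omega_j$ of this first block have sum at most $3$, and $\kappa_j\ge2^{J_0}$. Use the tolerance $c_*h$ on this block.

At a vertex of level $l>J_0$, the function $\omega_j$ is the tent function of half-width $2^{-l}$, and $\kappa_j=2^{l+1}$. The tents of one level have sum at most $1$. Use the tolerance $c_*h2^{-(l-J_0)/2}$ there.

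Condition (3.6) holds for small $c_*$, and $\kappa_j\eta_j^2\ge c_*^2h^{3/2}$ for every $j$. By (3.9), $\sum N_j\le n+O(h^{-3/2})=O(h^{-3/2})$.

*Step 4. The case $k=2$.* Use unit conductances between nearest neighbors of $V_J$, and join the origin to the ground with conductance $1$. Again $-\mathcal E(r,x)\le O(1)$. Enumerate the vertices as in Lemma 2.3(iii). Then (3.6) holds with $\eta_j=c_*h/J$.

Let $\nu=2^J+1$. The Laplacian of the square grid has an orthonormal basis of cosine products, indexed by $0\le a,b<\nu$. They are bounded by $2/\nu$, and their eigenvalues are

$$4\sin^2\frac{\pi a}{2\nu}+4\sin^2\frac{\pi b}{2\nu}\ge\frac{4(a^2+b^2)}{\nu^2}.$$

By the Cauchy–Schwarz inequality, every real function $f$ on $V_J$ satisfies

$$|f(p)-f(0)|^2\le4\,\mathcal E_J(f,f)\sum_{(a,b)\ne(0,0)}\frac1{a^2+b^2}=O(J)\,\mathcal E_J(f,f).$$

Take $f=\omega_j$ and $p=p_j$. Since $\omega_j(p_j)=1$ and $\omega_j(0)^2\le\kappa_j$, we get $1/\kappa_j=O(J)$. By (3.9), $\sum N_j=O(h^{-2}J^3)$.

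*Step 5. The case $k\ge3$.* For every $0\le l\le J$, join nearest neighbors of $V_l$ with conductance $\beta_l=2^{(J-l)/2}$. Join the origin to the ground with conductance $\beta_0$. Since $k-2>1/2$, (3.10) gives

$$-\mathcal E(r,x)\le O\Bigl(1+\sum_{l=0}^J2^{(J-l)/2}2^{l(k-2)}\Bigr)=O(h^{2-k}).$$

Define the *type* of a vertex $p$ of level $l$ as the number of odd coordinates of $2^lp$. Group the vertices into blocks of equal level and type. Order the blocks first by level and then by type.

Every vertex of level $l$ is joined to an earlier block, or to the ground, by an edge of conductance $\beta_l$. For the origin, this is the ground edge. For any other vertex, decrease one odd coordinate of $2^lp$ by $1$. The total conductance at the vertex is at most $\beta_l+2k\sum_{l'\ge l}\beta_{l'}\le8k\beta_l$. By Lemma 2.3, $\kappa_j\ge\beta_l$, and the functions $\omega_j$ of any one block have sum at most $8k$.

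Use the tolerance $c_*h\beta_l^{-1/2}$ at level $l$. Each level has at most $k+1$ blocks, and $\sum_l\beta_l^{-1/2}$ is bounded independently of $J$. So (3.6) holds for small $c_*$. Moreover, $\kappa_j\eta_j^2\ge c_*^2h^2$, and (3.9) gives $\sum N_j=O(h^{-k})$.

In all three cases $h$ is comparable to $\varepsilon$, which completes the proof. □

For the lower bounds we allow more information than the method uses. A *call* to system (1.1) returns either $F_ix$ for some $x\in C$, or $F_{i,\lambda}x$ for some $x\in H$ and $0<\lambda\le2$. A deterministic method may choose its calls and its output as arbitrary functions of the earlier answers.

**Theorem 3.4** *For each $k$ there is $c_k>0$ such that, for all sufficiently small $\varepsilon$, a deterministic method that produces an $\varepsilon$-solution map for every member of one of the following classes needs at least the stated number of calls in the worst case.*

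(i) *For $k=1$: $c_1\varepsilon^{-3/2}$ calls, for systems (1.1) with $m=2$, $\lambda_1=1+p$ and $\lambda_2=1$. Here $C$ is the ball of radius $5$ in a separable infinite-dimensional Hilbert space, and the $F_i$ are monotone and $3$-Lipschitzian.*

(ii) *For $k\ge2$: $c_k\varepsilon^{-k}$ calls, for systems (1.1) with $m=k$ and $\lambda_i=1+p_i$. Here $C$ is the ball of radius $5\sqrt k$ in $\mathbf R^k$, and the $F_i$ are monotone and $3$-Lipschitzian.*

(iii) *For $k\ge1$: $c_k\varepsilon^{-k-1}$ evaluations $T_px$, for nonexpansive families $T_p:H\to C$ that are $1$-Lipschitzian in $p$. Here $C$ is the unit ball of a separable infinite-dimensional Hilbert space.*

*Proof* (i) Use (2.4) with $\tau=8\varepsilon$, and let $H=\mathbf R\times\mathcal H$. Fix a smooth even function $\chi$ supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. Put

$$d=\bigl\lfloor(10\tau\|\chi''\|_\infty)^{-1/2}\bigr\rfloor,\qquad t_j=1+\frac jd,\qquad b(t)=\tau\sum_{j=1}^d\chi\bigl(d(t-t_j)\bigr)\varphi_j.$$

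Then $\|b'\|$ and $\|b''\|$ are at most $1/10$. Define

$$F_1\equiv(-1,0),\qquad F_2(t,w)=\bigl(t+\langle b'(t),w\rangle,\ \Lambda w-b(t)\bigr).$$

On $C$ we have $\|F_2'\|\le3$ and

$$\langle F_2'(t,w)(s,v),(s,v)\rangle=(1+\langle b''(t),w\rangle)s^2+\langle\Lambda v,v\rangle\ge\tau(s^2+\|v\|^2).$$

So $T_p$ is a contraction with constant $1/(1+\tau)$. Since $F_2(t_j,w_j)=(t_j,0)$ and $(2t_j,w_j)\in C$, the fixed point for $p=j/d$ is $(t_j,w_j)$. Any point with residual at most $\varepsilon$ lies within $2\varepsilon/\tau=1/4$ of it.

We hide this instance by an orthogonal transformation, following the resisting oracle technique [21]. Consider the systems $\tilde O^{-1}F_i\tilde O$, where $\tilde O=1\oplus O$ and $O$ is orthogonal on $\mathcal H$. While the method runs, we specify $O$ only as an isometry from a finite-dimensional subspace onto a subspace $W$. Initially $W=W_0$. At every stage, the elements of $W$ involve only finitely many of the coordinates $e_l$.

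If the $\mathcal H$-component of a query lies outside the current domain of $O$, send its new orthogonal direction to a constant $e_l\perp W$ and enlarge $W$. The transformed query is then $(t,y)$ with $y\in W$. The $\mathcal H$-component of the answer is as follows.

- For $F_1$ or its resolvent, it lies in $W$.
- For $F_2$, it lies in $W+\mathbf RUy$.
- For $(s,w)=F_{2,\lambda}(t,y)$, there is a multiplier $\sigma\ge0$ of the ball constraint with $(1+\sigma+\lambda)w-\lambda\rho Uw=y+\lambda b(s)$. Thus $w\in(I-\alpha U)^{-1}W$, where $\alpha=\lambda\rho/(1+\sigma+\lambda)\le2/3$.

Enlarge $W$ by this vector, extend $O^{-1}$ isometrically, and return the corresponding answer. Each call uses at most two steps of the kind allowed in Lemma 2.4.

Suppose that the method stops after $N$ calls. Bring the $\mathcal H$-components of $\hat x(1/d),\dots,\hat x(1)$ into the domain of $O$, using at most $d$ more constants. Then extend $O$ to an orthogonal operator. The resulting system agrees with every answer given. If the output is correct, then $\operatorname{dist}(w_j,W)\le1/4$ for all $j\le d$. Lemma 2.4 gives

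$$\frac d{16}\ge\frac d6-5\tau(2N+d).$$

Hence $N\ge d/(192\tau)$ when $\tau\le1/96$. Since $d$ is of order $\tau^{-1/2}$, assertion (i) follows.

(iii) Again let $\tau=8\varepsilon$. Choose $d\ge(2\tau)^{-k}$ points $q_j\in Q$ at mutual distances at least $2\tau$. On $\mathcal H$, put

$$T_pw=\rho UP_Cw+\sum_{j=1}^d\max\{0,\tau-|p-q_j|\}\,\varphi_j.$$

These mappings are $\rho$-contractions into $C$ and are $1$-Lipschitzian in $p$. The fixed point at $q_j$ is $w_j$, and a point with residual at most $\varepsilon$ lies within $1/8$ of it. A query $y\in W$ has its answer in $W+\mathbf RUy$. The argument of (i) therefore gives $N\ge d/(192\tau)$.

(ii) On $\mathbf R^k$, put

$$F_1x=-e_1+(x_k-1)e_k,\qquad F_i\equiv-e_i\quad(1<i<k),\qquad F_kx=x.$$

Then $T_p$ is a $\frac12$-contraction. Its fixed point $u=u(p)$ is given by

$$u_i=\frac{\lambda_i}{\lambda_k}\quad(i<k),\qquad u_k=\frac{\lambda_1}{\lambda_1+\lambda_k+\lambda_1\lambda_k},$$

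and the whole cycle lies in $[0,4]^k$. The coordinates of $u$ lie in $[\frac15,2]$, and $\lambda_k=1/u_k-1/u_1-1$. So $p\mapsto u(p)$ has a Lipschitzian inverse. With $\delta=30\varepsilon\le1$, there are therefore at least $c_k\varepsilon^{-k}$ parameters for which the open balls $B(u(p),\delta)$ are disjoint.

Suppose that a method makes fewer calls on this system. Then one of these balls, say $B(u,\delta)$ with $u=u(p)$, contains no point at which $F_k$ was evaluated and no output of a resolvent of $F_k$. Replace $F_k$ by $F_k+\psi$, where

$$\psi(x)=\tfrac12\max\{0,\delta-\|x-u\|\}\,e_1.$$

The new system belongs to the class and gives the same answers, so the method returns the same $\hat x(p)$.

Let $\tilde T_p$ be the new composite mapping and put $z=\tilde T_pu$. The new last resolvent sends $(1+\lambda_k)u$ to $z$, and it sends $(1+\lambda_k)u+\lambda_k\psi(u)$ to $u$. Hence $\|z-u\|\le\delta$, and $z$ is interior to $C$. Consequently $(1+\lambda_k)(z-u)=-\lambda_k\psi(z)$, which gives $\|z-u\|\ge\frac14(\delta-\|z-u\|)$. Thus $\|z-u\|\ge6\varepsilon$.

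Correctness on the first system forces $\|\hat x(p)-u\|\le2\varepsilon$. The residual for the second system is then at least $6\varepsilon-4\varepsilon>\varepsilon$, a contradiction. □

*Remark 3.1* The results relate to earlier work as follows.

(i) Scheme (3.3) is the form taken by the implicit scheme of [3] when its auxiliary operators are multiples of the identity. At fixed $\theta$, the estimate in [3] bounds the length along a parameter segment by $O(1/\theta)$. Theorem 3.1 gives $O(\theta^{-1/2})$, which is sharp by Example 4.3. Its estimates for the gap vector remain valid at $\theta=0$.

(ii) The mapping $M_0$ plays the role that the negative derivative of the concave value function plays in [9]. It exists without an objective function.

(iii) By Theorem 3.4(iii), properties (P1) and (P2) alone allow no deterministic method to improve on the order of separate Halpern iterations. The gain in Theorem 3.3 comes from (P3).

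(iv) Passing from coarse to fine grids with level-dependent accuracy is familiar from cascadic multigrid [22]. Here the grid lies in the parameter set, and the bound (3.10) takes the place of elliptic regularity.

## 4 Examples

**Example 4.1** Let $C=[0,1]$, $F_1x=x-1$ and $F_2x=x$. The only fixed point of $F_{2,\lambda_2}F_{1,\lambda_1}$ is

$$\frac{\lambda_1}{\lambda_1+\lambda_2+\lambda_1\lambda_2}.$$

It changes when either parameter changes, and also when both are multiplied by the same factor.

**Example 4.2** Let $Z\subset[0,1]$ be closed and nowhere dense, with measure as close to $1$ as desired. Apply Theorem 3.2 with $k=1$, $\gamma=0$ and $E'=\mathbf R$, taking $\mathcal K(p)=[0,1]$ for $p\in Z$ and $\mathcal K(p)=\{1\}$ otherwise. This gives a system of two variational inequalities. The last coordinate of its least-norm solution is $0$ on $Z$ and $1$ elsewhere. So the strong limit of (3.3) is discontinuous at every point of $Z$, although the gap vector is absolutely continuous.

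**Example 4.3** Let $\theta>0$ be small, and put $\vartheta=\theta/(1+\theta)$, $d=\lfloor(5\pi^2\vartheta)^{-1/2}\rfloor$ and $b(t)=\vartheta\cos(\pi dt)$. On the disc of radius $5$ in $\mathbf R^2$, the mappings

$$F_1\equiv(-1,0),\qquad F_2(t,w)=(t+b'(t)w,-b(t))$$

are monotone, because $1+b''(t)w\ge0$. Take $\lambda_1=1+p$ and $\lambda_2=1$. For each integer $j$ with $d\le j\le4d/3$, substitution in (3.3) shows that

$$x_\theta(p)=\frac{(j/d,\,(-1)^j)}{1+\theta}\quad\text{at }p=(1+\vartheta)\frac jd-1.$$

The curve $x_\theta$ thus has length at least $\lfloor d/3\rfloor$. So the order $\theta^{-1/2}$ in Theorem 3.1(iii) cannot be improved uniformly over systems.

## 5 Application

Theorem 3.3 also applies to a single variational inequality whose terms carry variable weights.

**Theorem 5.1** *Let $C$ be bounded, with $0\in C$ and $D$ as in Section 3. Let $F:C\to H$ be continuous and monotone, let $B_1,\dots,B_k:C\to H$ be $\mu$-inverse-strongly monotone, and let $0<a<b$ and $0<\varepsilon<1/2$. With $O(\Psi_k(\varepsilon))$ evaluations of $P_C$, of the $B_i$ and of one fixed resolvent of $F$, one can compute, for all $\beta\in[a,b]^k$ at once, points $z=z(\beta)\in C$ such that*

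$$\Bigl\langle Fz+\sum_{i=1}^k\beta_iB_iz,\ y-z\Bigr\rangle\ge-\varepsilon\|y-z\|,\quad\forall y\in C. \tag{5.1}$$

*The implied constant depends only on $k,a,b,\mu,D$ and the norms $\|B_i0\|$.*

*Proof* Put $\beta_i(p)=a+(b-a)p_i$, $B^p=\sum_i\beta_i(p)B_i$ and $s=\mu/(kb)$. Let $T_p=F_s(I-sB^p)P_C$. The middle factor is the average of the mappings $I-ks\beta_i(p)B_i$. Lemma 2.1 applies to each of them with $A=0$. Average the inequalities (2.1), and use convexity of the squared norm and nonexpansiveness of $F_s$ and $P_C$. As in Proposition 3.1, this gives (P1)–(P3).

Run (3.7). At a grid point $q$, (3.8) provides $x$ and $z=T_qx$ with $\|x-z\|\le h$. The point $x'=P_Cx$ satisfies $\|x'-z\|\le h$ and

$$(x'-z)/s-B^qx'\in Fz+N_Cz.$$

The $B_i$ are Lipschitzian and bounded on $C$. Hence $\operatorname{dist}(0,Fz+B^pz+N_Cz)=O(h)$ whenever $|p-q|\le\sqrt k\,h$. Applying Theorem 3.3 with a small constant multiple of $\varepsilon$ gives (5.1). □

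For example, let $F=\nabla f_0$ and $B_i=\nabla f_i$, where the $f_i$ are convex on $H$, $\nabla f_0$ is continuous, and the other gradients are Lipschitzian. Then $z(\beta)$ minimizes $f_0+\sum_i\beta_if_i$ over $C$ to within $2D\varepsilon$, for every $\beta\in[a,b]^k$. We do not claim optimality for this subclass.

## 6 Conclusions

On a bounded set, and for parameters in compact admissible ranges, the residual of a system of monotone variational inequalities is part of a mapping that is jointly monotone in the unknown and the parameters. This determines, up to linear images, how the gap vector can vary. It also lowers the number of evaluations needed for all parameter values from $\varepsilon^{-k-1}$ to $\varepsilon^{-\max\{3/2,k\}}$, apart from a factor $\log^3(1/\varepsilon)$ when $k=2$. The exponent is optimal for deterministic methods when the dimension is unrestricted. We have not determined whether a logarithmic factor is necessary for $k=2$.
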